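\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
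\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\title{A Tight Depth Hierarchy for Approximating the Maximum\\in ReLU Networks via Random Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the width that ReLU networks of a given depth need in order to approximate the maximum of $d$ inputs to arbitrary accuracy in $L_2$, with no restriction on the weights. We determine the optimal exponent at every odd depth: at depth $2j+1$, the least such width is $d^{1+\frac{1}{2^j-1}+o(1)}$. We also show that the least depth at which linear width suffices is $(2+o(1))\log_2\log_2 d$. Both upper bounds come from a construction of Safran, Reichman and Valiant, and we prove the matching lower bounds. The previous lower bound for deep networks, due to Safran, applied only to exact computation and reached each of these exponents at about half the depth. Our proof orders the inputs at random and shows that the second hidden layer can make little use of the comparisons made in the first, so that a network must spend two layers on each round of a tournament.
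\end{abstract}

\section{Introduction}

Depth separation results show that an additional layer can replace a great many neurons \citep{eldan,telgarsky,safranlayers}. They usually concern a target that was built for one pair of depths. For a single natural target, one would like to know the whole tradeoff, that is, the optimal width as a function of the depth. The standard candidate is the maximum of $d$ inputs, which we denote by $\Max_d$. It is the operation behind max-pooling, and every continuous piecewise-linear function is a linear combination of maxima of affine functions, which has made it the main example in the study of ReLU depth \citep{arora,hertrich,bakaev,brunck}.

Safran, Reichman and Valiant \citep{srv} asked how many neurons it takes to approximate $\Max_d$. They gave networks whose accuracy is improved by increasing the weights, while the architecture stays fixed. Let us say that depth $k$ and width $W$ \emph{suffice} for a function if networks of that depth and width achieve arbitrarily small $L_2$ error under the uniform distribution on $[0,1]^d$. We write $w_k(d)$ for the least width that suffices for $\Max_d$ at depth $k$.

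\begin{theorem}[Safran, Reichman and Valiant \citep{srv}]\label{thm:srv}
If $d\ge58$ and $1\le j\le\lceil\log_2(\log_2(d)+1)\rceil$, then $w_{2j+1}(d)\le20d^{1+\frac1{2^j-1}}$. For the largest such $j$, this is at most $40d$.
\end{theorem}

They proved a matching lower bound at depth $3$, assuming exponentially bounded weights. Later, Safran \citep{safran} used Tur\'an's theorem to show that \emph{exact} computation at depth $3\le k\le\log_2\log_2d$ requires width $0.1d^{1+1/(2^{k-2}-1)}$. As he observed, the two results feature the same exponents but leave two gaps. They use different notions of computation, and an exponent that is necessary at depth $k$ is only attained at depth $2k-3$. It was not evident which side should move. In particular, Dutta, Safran and Valiant \citep{dsv} then showed that constant depth and linear width already achieve exponentially small error, which is far below the tradeoff in Theorem~\ref{thm:srv}.

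We close both gaps by proving that the tradeoff in Theorem~\ref{thm:srv} is optimal. For $k\ge3$, define
\[
\gamma_k\coloneqq\begin{cases}2^{(k-1)/2}&\text{if $k$ is odd,}\\ 3\cdot2^{k/2-2}&\text{if $k$ is even.}\end{cases}
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there exists $c>0$ such that the following holds for all $k\ge3$ and $W\ge d\ge1$. If depth $k$ and width $W$ suffice for $\Max_d$, then
\[
W\ge c\,d^{\,1+\frac{1}{(1+\varepsilon)^k\gamma_k-1}}.
\]
\end{theorem}

The weights are arbitrary real numbers, and the theorem also holds for networks with skip connections. Since $\gamma_{2j+1}=2^j$, it has the following consequences.

\begin{corollary}\label{cor:odd}
For every fixed $j\ge1$, we have $w_{2j+1}(d)=d^{1+\frac1{2^j-1}+o(1)}$.
\end{corollary}

\begin{corollary}\label{cor:linear}
For every fixed $C\ge40$, the least depth at which width $Cd$ suffices for $\Max_d$ is $(2+o(1))\log_2\log_2d$.
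\end{corollary}

Table~\ref{tbl} lists the first few exponents. Because the upper and lower bounds now refer to the same problem, they separate depths: for every fixed $k\ge3$, the width $w_{k+2}(d)$ is polynomially smaller than $w_k(d)$. Theorem~\ref{thm:main} applies in particular to exact computation, where it improves the exponent in \citep{safran} at every fixed depth $k\ge4$. It also extends to the median and to all other order statistics (Appendix~\ref{app:main}).

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Depth & 3&4&5&6&7&8&9\\
\midrule
Lower bound, exact computation \citep{safran} & $2$&$4/3$&$8/7$&$16/15$&$32/31$&$64/63$&$128/127$\\
Lower bound, approximation (this paper) & $\mathbf{2}$&$3/2$&$\mathbf{4/3}$&$6/5$&$\mathbf{8/7}$&$12/11$&$\mathbf{16/15}$\\
Upper bound, approximation \citep{srv} & $\mathbf{2}$&$2$&$\mathbf{4/3}$&$4/3$&$\mathbf{8/7}$&$8/7$&$\mathbf{16/15}$\\
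\bottomrule
\end{tabular}
\caption{The exponent of $d$ in the width, up to $o(1)$ terms.}\label{tbl}
\end{table}

The networks in Theorem~\ref{thm:srv} run a tournament in which each round takes two layers, one to compare candidates and one to extract the winners. The argument in \citep{safran} removes the first hidden layer and then allows every neuron in the next layer to compare the remaining candidates, as if extraction were free. We show that it is not. When the inputs are ordered at random, a second-layer neuron is hardly more likely to compare two remaining candidates than a neuron that chose its pair in advance. The only exception is a pair of inputs that were both compared with a common third input, and there are too few such pairs to affect the exponent at odd depths.

Our results have three limitations. At even depths, the upper and lower exponents do not match. The error that we prove to be unavoidable is positive but not explicit. Finally, we give no new upper bound for exact computation, which may be much harder than approximation.

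After discussing related work and notation, we outline the proof in Section~\ref{sec:sketch}. Complete proofs appear in Appendix~\ref{app}.

\subsection{Additional related work}

\paragraph{Exact computation of $\Max_d$}
One hidden layer cannot compute $\Max_3$ \citep{mukherjee,safran}. Logarithmic depth is enough \citep{arora}, and it is necessary for integer weights \citep{haase} and for decimal fractions \citep{averkov}. The conjecture that it is necessary in general \citep{hertrich} was refuted in its sharp form in \citep{bakaev}, and two hidden layers are now known to be enough for every $d$ \citep{brunck,zimmermann}. These constructions have superpolynomial width, so what remains to be understood is the width needed at each depth.

\paragraph{Approximation with unrestricted weights}
An exact lower bound does not imply an approximation lower bound, because the functions computed by a fixed architecture do not form a closed set in $L_2$ \citep{petersen}. For example, a step function is a limit of networks with two neurons. Safran \citep{safranlayers} proves an exponential $L_2$ hierarchy with unrestricted weights, using a different target and distribution at each depth. Our separations are polynomial, but they hold for one natural target under the uniform distribution. Zimmermann \citep{zimmermann} mentions work of Lu on first-layer width thresholds for approximation, which we have not consulted. We therefore make no claim of novelty for the case $k=3$.

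\paragraph{Origins of the proof technique}
Removing the first hidden layer by finding an independent set in a graph is the method of \citep{srv,safran}, and we take from \citep{safran} the use of geometrically separated values for the discarded inputs. The exponents $1+1/(2^j-1)$ and the use of Tur\'an's theorem go back to Valiant's analysis of finding the maximum in $j$ rounds of parallel comparisons \citep{valiant}. Our anti-concentration lemma ends with a counting argument of Odlyzko \citep{odlyzko}. The dichotomy between many disjoint terms and a small hitting set is standard; see, e.g., \citep{razborov}. The new ingredients are the analysis of the second layer in Theorem~\ref{thm:selectors} and the two-parameter induction that uses it.

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology}
We write $[n]=\{1,\ldots,n\}$ and $\relu{x}=\max\{0,x\}$. Vectors are bold-faced, and $\bone$ is the all-ones vector. Inputs are indexed by a finite set $V$, and the \emph{diagonal} of $\reals^V$ is the line spanned by $\bone$. We identify an affine function on $\reals^V$ with its coefficient vector in $\reals^{V\cup\{*\}}$, where $*$ indexes the constant term. Its \emph{support} is the set of indices of its non-zero coefficients. In a graph, $N[v]$ consists of $v$ and its neighbors, and $N[H]=\bigcup_{v\in H}N[v]$. Two vertices $v,v'$ are \emph{far} if $N[v]\cap N[v']=\emptyset$.

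\paragraph{Neural networks}
A network of \emph{depth} $k$ has $k-1$ hidden layers followed by an affine output neuron. Its \emph{width} is the largest number of neurons in a hidden layer. A hidden neuron outputs $\relu{f}$, where the \emph{pre-activation} $f$ is an affine function of the previous layer. In our lower bounds we allow skip connections, so every neuron may read the input and all earlier layers.

\section{Techniques and proof sketch}\label{sec:sketch}

We remove the hidden layers one at a time. Each removal fixes most of the inputs, in such a way that the first hidden layer becomes affine and the network still approximates the maximum of the other inputs, which we call the \emph{survivors}. If three inputs survive until one hidden layer is left, we have a contradiction. The number of inputs lost in a removal depends on how many pairs of them the first layer compares. The main task is therefore to remove a layer while ensuring that the next one compares few pairs of survivors.

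\subsection{Step 1: From unbounded weights to limit forms}

We work with a sequence of networks whose error tends to zero. A sequence of affine functions $f_m$ has \emph{limit form} $\hat f$ if either $f_m/\norm{f_m}\to\hat f$, or all the $f_m$ are zero and $\hat f=0$. By compactness, every sequence has a subsequence with a limit form. If $\hat f$ has no zero on a compact set, then $f_m$ has the same sign as $\hat f$ on that set for all large $m$.

A first-layer neuron is \emph{live} if the limit form of its pre-activations is non-zero and vanishes on the diagonal. The \emph{support} of a live neuron is the support of this form. It is a subset of $V$ with at least two elements, and we think of the neuron as comparing these inputs. Neurons that are not live are affine near a typical point of the diagonal.

\begin{definition}\label{def:approx}
Fix integers $W\ge1$ and $s\ge2$. A depth-$k$ \emph{approximator} on $V$ is a sequence of depth-$k$ networks $\Ncal_m:\reals^V\to\reals$, with $W$ neurons in each hidden layer, such that:
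\begin{enumerate}
\item $\Ncal_m(\bx)\to\max_{v\in V}x_v$ almost everywhere on some open set $\Omega$ that meets the diagonal.
\item The pre-activations of each first-layer neuron have a limit form.
\end{enumerate}
It has \emph{type} $(\Delta,\delta)$ if $W\le\delta|V|$, and there is a graph on $V$ with at most $\Delta|V|$ edges in which every live neuron's support of size at most $s$ is a clique.
\end{definition}

Thus $\delta$ bounds the width per input, and $\Delta$ bounds the number of pairs per input that the first layer compares. Increasing either parameter only weakens the requirement. Supports of size larger than $s$ need no bookkeeping, since they can be eliminated cheaply by sampling. The base of the induction is the following lemma.

\begin{lemma}\label{lem:base}
There is no depth-$2$ approximator on three or more inputs.
\end{lemma}

\subsection{Step 2: Collapsing the first layer along a random ordering}

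We give each input $v$ an independent uniform \emph{height} $h_v\in[0,1]$. The survivors are the inputs of height at least $1-p$ that have no neighbor of such height, where $p$ is of order $1/\Delta$. We keep the survivors close to a common value and place the other inputs below it, in order of height, at geometrically separated distances. The state of a live neuron with support $U$ is then determined by $\low(U)$, the element of $U$ of least height.

A second-layer pre-activation now becomes an affine function of the input, and each of its coefficients is a sum of terms that depend on a single $\low(U)$. Since the weights may diverge at different rates, its limit form is given by the first scale at which these sums do not all cancel. This leads to the following definition.

\begin{definition}\label{def:selector}
Let $G$ be a graph on $V$, and let $s\ge2$. A \emph{test} is an expression
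\[
g(\bh)=c+\sum_U\phi_U(\low(U)),
\]
where $c\in\reals$, the sum is over the cliques of $G$ with $2\le|U|\le s$, and $\phi_U:U\to\reals$. A \emph{selector} $\sigma$ is a finite list of tests $g_1,\ldots,g_M$ with labels $v_1,\ldots,v_M\in V\cup\{\bot\}$. Its output, also denoted by $\sigma$, is the label of the first test that is non-zero at $\bh$, or $\bot$ if there is none. A set $U$ \emph{occurs} in a list of tests if $\phi_U$ is non-constant in at least one of them.
\end{definition}

\subsection{Step 3: The second layer cannot find two far survivors}

A pair of inputs chosen in advance survives with probability at most $p^2$. A second-layer neuron can do much better. For disjoint sets $B,B'$ of size about $1/p$ and another input $u$, consider the pre-activation
\[
\sum_{v\in B}\relu{x_v-x_u}-\sum_{v\in B'}\relu{x_v-x_u}.
\]
With probability of order $p$, the input $u$ has height at least $1-p$ and is exceeded by exactly one element of each set. The neuron then compares these two elements. Note that they have the common neighbor $u$. Our main technical result says that, without a common neighbor, there is essentially no gain.

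\begin{theorem}\label{thm:selectors}
For all $s\ge2$ and $\varepsilon>0$ there exists $C>0$ such that for every graph, every two selectors $\sigma_1,\sigma_2$ on it, and every $p\in(0,1)$,
\[
\Pr\left[\sigma_1,\sigma_2\text{ are far vertices, both of height at least }1-p\right]\le Cp^{2-\varepsilon}.
\]
\end{theorem}

The constant does not depend on the graph, the number of tests or their coefficients. The proof, in Appendix~\ref{app:selectors}, has three parts.
\begin{itemize}
\item A selector reaches a test only if all earlier tests vanish. This is very unlikely if the earlier tests contain many linearly independent terms on disjoint cliques.
\item Hence, after Gaussian elimination, all the largest relevant cliques meet a set of only polylogarithmically many vertices (in $1/p$), which we call \emph{hubs}.
\item We reveal the heights from the bottom up, in rounds. In each round, either a hub in $N[\sigma_i]$ stays unrevealed for both $i$, or the largest relevant clique size drops. The latter can happen at most $2s$ times. In all other rounds, far outputs need two \emph{distinct} hubs to stay unrevealed, which gives the exponent $2$.
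\end{itemize}

\subsection{Step 4: Removing one layer}

Out of $n$ inputs, about $np$ survive. The pairs of survivors compared by the second layer are of two kinds. There are about $n\Delta^2p^2$ pairs with a common neighbor, and by Theorem~\ref{thm:selectors} there are about $Wp^2$ others. Dividing by $np$ and taking $p\approx1/\Delta$ gives about $\Delta+\delta/\Delta$ pairs per survivor. In Appendix~\ref{app:collapse} we prove the following.

\begin{proposition}\label{prop:collapse}
For every $\varepsilon>0$ there exist $s\ge2$ and $\delta_0\ge1$ such that the following holds for all $W$, all $k\ge3$, and all $1\le\Delta\le\delta$ with $\delta\ge\delta_0$. If there is a depth-$k$ approximator of type $(\Delta,\delta)$, then there is a depth-$(k-1)$ approximator, with the same $W$ and $s$, of type
\[
\left(\delta^{\varepsilon}\max\{\Delta,\delta/\Delta\},\ \delta^{1+\varepsilon}\Delta\right).
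\]
\end{proposition}

\subsection{Step 5: Two layers per round}

Initially both parameters are of order $D=W/d$. Ignoring $\varepsilon$, the types evolve as
\[
(D,D)\to(D,D^2)\to(D,D^3)\to(D^2,D^4)\to(D^2,D^6)\to(D^4,D^8)\to\cdots.
\]
The second parameter is squared once every two layers, whereas in \citep{safran} it is squared at every layer. After $k-2$ removals, one hidden layer and at least $W/D^{\gamma_k}$ inputs remain. Lemma~\ref{lem:base} forces $D^{\gamma_k}\ge W/2$, and solving for $W$ gives Theorem~\ref{thm:main}.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

We begin with a standard fact, which splits a sequence into finitely many scales.

\begin{lemma}\label{lem:scales}
Every sequence $A_m$ in a finite-dimensional Euclidean space has a subsequence of the form $A_m=\sum_{i=1}^r\lambda_{m,i}B_i$, where $r\ge0$, the $B_i$ are orthonormal, the $\lambda_{m,i}$ are positive, and $\lambda_{m,i+1}/\lambda_{m,i}\to0$ for all $i<r$.
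\end{lemma}

\begin{proof}
We use induction on the dimension. If infinitely many $A_m$ are zero, take $r=0$. Otherwise, pass to a subsequence on which $A_m/\norm{A_m}$ converges to some $B_1$ and $\lambda_{m,1}\coloneqq\langle A_m,B_1\rangle$ is positive. The remainder $A_m-\lambda_{m,1}B_1$ is orthogonal to $B_1$ and has norm $o(\lambda_{m,1})$. Apply the induction hypothesis to it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Suppose that such an approximator exists. Name three of its inputs $x_1,x_2,x_3$, and let $P$ be the hyperplane $x_1=x_2$. Since $\Omega$ meets the diagonal, there are points $\bu,\bu'\in P\cap\Omega$ such that the largest coordinates of $\bu$ are exactly the first two, and the unique largest coordinate of $\bu'$ is the third. These conditions are open in $P$. We may therefore also require that a first-layer limit form vanishes at $\bu$ or $\bu'$ only if it vanishes on all of $P$.

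Near each of the two points, choose two small closed balls in $\Omega$, one strictly on each side of $P$. Choose them so close that every limit form that does not vanish on $P$ has a single sign on both balls. We may also ensure that the maximum equals $x_1$ and $x_2$ on the respective balls near $\bu$, and equals $x_3$ on both balls near $\bu'$.

For large $m$, the network $\Ncal_m$ is affine on each of the four balls. Affine functions that converge almost everywhere on a ball have converging gradients. Hence the difference between the two gradients of $\Ncal_m$ tends to $\mathbf e_1-\mathbf e_2$ near $\bu$, and to $\bzero$ near $\bu'$. However, at both points, the neurons that change state are exactly those whose limit form is a non-zero multiple of $x_1-x_2$, and they change in the same direction. The two differences are thus equal for every large $m$, a contradiction.
\end{proof}

The next two lemmas concern tests. Heights are distinct with probability one, and we ignore ties. For a list of tests $\bg=(g_1,\ldots,g_M)$, let $\bphi_U(v)\in\reals^M$ collect the values $\phi_U(v)$ of the $M$ tests. A \emph{contrast} of $U$ is a vector $\bphi_U(v)-\bphi_U(v')$ with $v,v'\in U$. Thus $U$ occurs in $\bg$ if and only if it has a non-zero contrast. Throughout, let
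\[
\kappa\coloneqq\frac{1}{2^s(2s)!}.
\]

\begin{lemma}\label{lem:anti}
Let $\ell\ge1$ be an integer and let $K=8\ell^{s+1}$. Let $U_1,\ldots,U_K$ be pairwise disjoint sets occurring in $\bg$, none of which is properly contained in a set occurring in $\bg$. Suppose that each $U_r$ has a contrast $\bc_r$, and that $\bc_1,\ldots,\bc_K$ are linearly independent. Then
\[
\Pr[\bg(\bh)=\bzero]\le2e^{-\kappa\ell/2}.
\]
\end{lemma}

\begin{proof}
Split $[0,1]$ into $\ell$ equal intervals, and call the set of vertices whose heights lie in the $i$th interval \emph{block} $i$. The number of sets $U_r$ contained in a given block is a sum of independent indicators, with mean at least $K\ell^{-s}=8\ell$. By the Chernoff bound, it is smaller than $\ell$ with probability at most $e^{-3\ell}$. So, except with probability $\ell e^{-3\ell}\le e^{-\kappa\ell/2}$, every block contains at least $\ell$ of the sets. Condition on such a partition into blocks.

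The partition determines which block contains $\low(U)$, and $\low(U)$ depends only on the heights in that block. Hence $\bg$ equals a constant vector plus $X_1+\cdots+X_\ell$, where $X_i$ is the sum of $\bphi_U(\low(U))$ over the occurring sets $U$ whose lowest element is in block $i$. The random vectors $X_i$ are independent.

We claim that if $U_r$ is contained in block $i$, and $\xi$ is a linear functional with $\xi(\bc_r)\ne0$, then
\begin{equation}\label{eq:move}
\Pr[\xi(X_i)\ne t]\ge\kappa\qquad\text{for every }t\in\reals.
\end{equation}
Write $U=U_r$ and $\bc_r=\bphi_U(v)-\bphi_U(v')$. For each $u\in U$, draw a second independent height $h'_u$ from the $i$th interval. For $T\subseteq U$, let $X_i^T$ be the value of $X_i$ when the elements of $T$ use their second heights, and consider
\[
\Sigma\coloneqq\sum_{T\subseteq U}(-1)^{|T|}X_i^T.
\]
Every occurring set other than $U$ misses some element of $U$, so its contribution to $\Sigma$ cancels.

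With probability at least $1/(2s)!$, the $2|U|$ heights on $U$ are ordered as follows: all second heights lie below all first heights, $h_v$ is the smallest first height, and $h'_{v'}$ is the largest second height. On this event, $T=\emptyset$ contributes $\bphi_U(v)$, and $T=\{v'\}$ contributes $-\bphi_U(v')$. The other sets $T$ cancel in pairs, since adding or removing $v'$ does not change the lowest element. Thus $\Sigma=\bc_r$, and the numbers $\xi(X_i^T)$ cannot all equal $t$. There are at most $2^s$ of them, and each is distributed as $\xi(X_i)$. A union bound gives (\ref{eq:move}).

Now let $X'_i$ be independent copies of the $X_i$, let $D_i=X'_i-X_i$, and let $\rho$ be the rank of $D_1,\ldots,D_\ell$. The span of $D_1,\ldots,D_{i-1}$ has dimension less than $\ell$, so it misses some $\bc_r$ with $U_r$ in block $i$. Choose $\xi$ that vanishes on this span but not on $\bc_r$. By (\ref{eq:move}), the vector $D_i$ lies outside the span with conditional probability at least $\kappa$. It follows that
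\[
\E[2^{-\rho}]\le(1-\kappa/2)^\ell\le e^{-\kappa\ell/2}.
\]
Finally, let $\beta_1,\ldots,\beta_\ell$ be independent fair bits. Then $\sum_iX_i$ has the same distribution as $\sum_i(X_i+\beta_iD_i)$. Condition on all the $X_i$ and $X'_i$, and pick $\rho$ linearly independent vectors among the $D_i$. For each choice of the other bits, at most one choice of the corresponding $\rho$ bits makes this sum equal a prescribed vector. So, given the blocks, $\bg$ vanishes with probability at most $\E[2^{-\rho}]$.
\end{proof}

\begin{lemma}\label{lem:hubs}
Let $\ell$ and $K$ be as in Lemma~\ref{lem:anti}. Let $\sigma$ be a selector, let $Y\subseteq V$, and let $2\le j\le s$. Suppose that every set that occurs in $\sigma$ and meets $Y$ has size at most $j$. Then there exist $H\subseteq V$ with $|H|\le sK$, and at most $K+1$ selectors, called \emph{replacements}, such that:
\begin{enumerate}
\item With probability at least $1-2e^{-\kappa\ell/2}$, some replacement has the same output as $\sigma$.
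\item Every set that occurs in a replacement also occurs in $\sigma$. If it has size $j$ and meets $Y$, then it meets $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ have tests $g_1,\ldots,g_M$ and labels $v_1,\ldots,v_M$. Call a clique \emph{relevant} if it has size $j$ and meets $Y$. For $0\le b\le M$, consider families of contrasts, taken from pairwise disjoint relevant cliques, whose truncations to the first $b$ coordinates are linearly independent. Let $\rho(b)$ be the largest size of such a family. Fix the largest $b$ with $\rho(b)<K$, and a family attaining $\rho(b)$. Let $H$ be the union of its cliques, and let $Z\subseteq\reals^b$ be the span of its truncated contrasts. By maximality, every truncated contrast of a relevant clique disjoint from $H$ lies in $Z$.

Let $B$ be the set of $a\le b$ such that the $a$th coordinate, as a linear function on $Z$, is not a linear combination of the earlier coordinates. Then $|B|=\dim Z<K$. For each $a\in[b]\setminus B$, there are reals $\alpha_{a,a'}$ such that $z_a=\sum_{a'\in B,\,a'<a}\alpha_{a,a'}z_{a'}$ on $Z$. Define
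\[
g'_a\coloneqq g_a-\sum_{a'\in B,\ a'<a}\alpha_{a,a'}g_{a'}.
\]
Our first replacement lists the tests $g'_a$ in increasing order of $a$, with labels $v_a$. In these tests, all contrasts of relevant cliques disjoint from $H$ are zero. Moreover, taking linear combinations creates no new occurring sets. The other replacements are the constant selectors that output $v_a$, for $a\in B$ and, if $b<M$, for $a=b+1$. This gives at most $K+1$ replacements, and the second item holds.

Suppose that $g_a$ is the first non-zero test of $\sigma$. If $a\in[b]\setminus B$, then $g'_a=g_a\ne0$ and all earlier tests of the first replacement vanish, so it outputs $v_a$. If $a\in B\cup\{b+1\}$, then a constant replacement outputs $v_a$. If $b=M$ and all tests vanish, then both $\sigma$ and the first replacement output $\bot$.

In the only remaining case, $b<M$ and $g_1,\ldots,g_{b+1}$ all vanish. Here $\rho(b+1)\ge K$. No occurring set properly contains a relevant clique, since it would meet $Y$ and have size larger than $j$. Lemma~\ref{lem:anti}, applied to $(g_1,\ldots,g_{b+1})$, thus bounds the probability of this case by $2e^{-\kappa\ell/2}$.
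\end{proof}

\subsection{Proof of Theorem~\ref{thm:selectors}}\label{app:selectors}

Set
\[
\tau\coloneqq\lceil8s/\varepsilon\rceil,\qquad q\coloneqq p^{1/\tau},\qquad \ell\coloneqq\left\lceil\frac2\kappa\ln\frac2{p^2}\right\rceil,\qquad K\coloneqq8\ell^{s+1},
\]
so that the failure probability in Lemma~\ref{lem:hubs} is at most $p^2=q^{2\tau}$. Let
\[
A\coloneqq(4sK)^2+2(K+1)^2+4.
\]

We prove a more general claim. Let $r\in\{0,1,2\}$ and $t\in\{0,\ldots,\tau\}$, and let $\sigma_1,\ldots,\sigma_r$ be selectors on an arbitrary graph. Let $Y_1,\ldots,Y_r\subseteq V$ and $j_1,\ldots,j_r\in[s]$ satisfy the following: for each $i$, every set that meets $Y_i$ and occurs in \emph{any} of the selectors has size at most $j_i$. Let $\Ecal$ be the event that $\sigma_i\in Y_i$ and $h_{\sigma_i}\ge1-q^t$ for all $i$, and that the two outputs are far if $r=2$. We claim that
\begin{equation}\label{eq:claim}
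\Pr[\Ecal]\le A^tq^{rt-2J},\qquad\text{where }J\coloneqq j_1+\cdots+j_r.
\end{equation}
The proof is by induction on $r+t$. If $r=0$ or $t=0$, then the right-hand side is at least $1$. Assume that $r,t\ge1$.

\paragraph{The case where some $j_i=1$.}
No occurring set meets $Y_i$, so all outputs are determined by the heights outside $Y_i$. Condition on these heights. If $\sigma_i\in Y_i$ and the outputs are distinct, then $h_{\sigma_i}$ is uniform and independent of the height of the other output, if there is one. The requirement on $h_{\sigma_i}$ therefore contributes a factor $q^t$. Applying the induction hypothesis to the other $r-1$ selectors, we get
\[
\Pr[\Ecal]\le q^t\cdot A^tq^{(r-1)t-2(J-1)}\le A^tq^{rt-2J}.
\]

\paragraph{The case where all $j_i\ge2$.}
For each $i$, apply Lemma~\ref{lem:hubs} with $Y_i$ and $j_i$ to each of the $r$ selectors, and let $H_i$ be the union of the resulting sets. Then $|H_i|\le2sK$. There are at most four applications, so the first item of the lemma holds in all of them except with probability $4q^{2\tau}\le4q^{rt}$.

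Let $R\coloneqq\{v:h_v\ge1-q\}$. We first describe the effect of conditioning on $R$ and on the heights outside $R$. The heights in $R$ are then independent, and they are uniform on $[0,1]$ after an affine rescaling that maps $1-q^t$ to $1-q^{t-1}$. If $U\not\subseteq R$, then $\low(U)$ is determined, so the term of $U$ becomes a constant. Every selector thus becomes a selector on the subgraph induced by $R$, in which labels outside $R$ are changed to $\bot$. Its occurring sets are the previously occurring sets that are contained in $R$. Far vertices remain far in this subgraph, and on $\Ecal$ all outputs lie in $R$. We split $\Ecal$ into two parts.

In the first part, $N[\sigma_i]$ meets $H_i\cap R$ for every $i$. Since the sets $N[\sigma_i]$ are disjoint, $R$ then contains $r$ distinct elements of the fixed set $\bigcup_iH_i$. The latter event depends only on $R$, and it has probability at most $(4sKq)^r$. After conditioning as above, we apply the induction hypothesis with $t-1$ and the sets $Y_i\cap R$. The first part therefore has probability at most
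\[
(4sKq)^r\cdot A^{t-1}q^{r(t-1)-2J}\le(4sK)^2A^{t-1}q^{rt-2J}.
\]

In the second part, there is an $i$ such that $\sigma_i$ lies in
\[
Y'_i\coloneqq(Y_i\cap R)\setminus N[H_i\cap R].
\]
Fix $i$, and fix one replacement for each selector from the applications of Lemma~\ref{lem:hubs} to $Y_i$. There are at most $2(K+1)^2$ such choices in total. Outside the failure event, the outputs of the replacements equal $\sigma_1,\ldots,\sigma_r$ for one of these choices.

Let $U\subseteq R$ occur in one of the chosen replacements and meet $Y'_i$. If $|U|=j_i$, then $U$ contains an element of $H_i\cap R$. Since $U$ is a clique, this implies $U\subseteq N[H_i\cap R]$, contrary to the definition of $Y'_i$. Hence $|U|\le j_i-1$. If $r=2$, the size bound for the other index continues to hold, because replacements have no new occurring sets. After conditioning, we may thus apply the induction hypothesis to the replacements with $t-1$ and $J-1$. Since $r\le2$, each choice contributes at most
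\[
A^{t-1}q^{r(t-1)-2(J-1)}\le A^{t-1}q^{rt-2J}.
\]
Adding the two parts and the failure probability proves (\ref{eq:claim}), by the definition of $A$.

\paragraph{Conclusion.}
Take $r=2$, $t=\tau$, $Y_1=Y_2=V$ and $j_1=j_2=s$. The probability in the theorem is at most
\[
A^\tau p^{2-4s/\tau}\le A^\tau p^{2-\varepsilon/2}.
\]
For fixed $s$ and $\varepsilon$, the factor $A^\tau$ is bounded by a polynomial in $\ln(2/p)$, and hence by $Cp^{-\varepsilon/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

Let $s\coloneqq\max\{2,\lceil3/\varepsilon\rceil\}$. The constants $C_1,C_2$ below depend only on $s$. Let $\Ncal_m$ be the given approximator, with input set $V$, open set $\Omega$ and graph $G$, and let $n=|V|$. We pass to subsequences freely.

A non-zero limit form of a neuron that is not live vanishes at no more than one point of the diagonal. We may therefore shrink $\Omega$ to a ball around a point $\theta\bone$, on whose closure each such form has a constant sign. For large $m$, every first-layer neuron that is not live is then affine on $\Omega$.

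\paragraph{Discarding high degrees and large supports.}
At least $n/2$ vertices of $G$ have degree at most $4\Delta$. Keep each of them independently with probability $\pi\coloneqq\frac12\delta^{-1/s}$. The expected number of live neurons whose support has size larger than $s$ and is kept entirely is at most
\[
W\pi^{s+1}\le n\delta\pi^{s+1}=2^{-s}n\pi\le n\pi/4.
\]
Delete one vertex from each such support. For some outcome, we are left with a set $V_0$ of size
\begin{equation}\label{eq:n0}
n_0\ge\frac{n\pi}{4}\ge\frac{W}{8\delta^{1+1/s}}.
\end{equation}
Fix this set, and let $G_0$ be the subgraph it induces. The degrees in $G_0$ are at most $4\Delta$. Every support of a live neuron that is contained in $V_0$ is a clique of $G_0$, with size between $2$ and $s$. From now on, tests and farness refer to $G_0$.

\paragraph{The second layer as a list of tests.}
Draw independent uniform heights $\bh\in[0,1]^{V_0}$. Order $V$ by placing $V\setminus V_0$ at the bottom, in a fixed order, followed by $V_0$ in order of height. For a live neuron $e$ with support $U_e$, let $b_e(\bh)=1$ if its limit form has a negative coefficient at the lowest element of $U_e$, and let $b_e(\bh)=0$ otherwise. If $U_e\not\subseteq V_0$, then $b_e$ is constant. Otherwise, it is a function of $\low(U_e)$. In both cases, $b_e$ is a test. Let $\bb(\bh)$ be the vector consisting of the number $1$ followed by all the $b_e(\bh)$.

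Fix a neuron $z$ in the second hidden layer. In its pre-activation, replace each first-layer neuron that is not live by the affine function it computes on $\Omega$. Replace each live neuron $e$ by $b_e(\bh)$ times its pre-activation. The result is an affine function with coefficient vector $A_m\bb(\bh)\in\reals^{V\cup\{*\}}$, where the matrix $A_m$ does not depend on $\bh$.

By Lemma~\ref{lem:scales}, we can write $A_m=\sum_i\lambda_{m,i}B_i$, on a subsequence common to all $z$. Let $\hat z$ be the first non-zero vector among $B_1\bb(\bh),B_2\bb(\bh),\ldots$, normalized to unit length, or $0$ if there is none. After discarding finitely many $m$, this is the limit form of $A_m\bb(\bh)$. Denote its support by $L_z\subseteq V\cup\{*\}$.

Let $p\coloneqq1/(8\Delta)$ and $S\coloneqq\{v\in V_0:h_v\ge1-p\}$. Call $z$ \emph{bad} if $L_z\subseteq S$, $|L_z|\le s$, and $L_z$ contains two far vertices. We claim that
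\begin{equation}\label{eq:bad}
\Pr[z\text{ is bad}]\le C_1p^{2-1/s}.
\end{equation}
Color $V_0$ uniformly at random with the colors $1,2,3$, independently of $\bh$. For $a\in\{1,2\}$, let $\sigma_a$ be the selector that lists the tests $(B_i\bb(\bh))_v$, with label $v$, for all $i$ and all $v$ of color $a$. The tests are sorted by $i$, with ties broken arbitrarily.

Suppose that $z$ is bad, and let $v,v'\in L_z$ be far. With probability at least $3^{-s}$ over the coloring, $v$ has color $1$, $v'$ has color $2$, and the rest of $L_z$ has color $3$. In that case, $\sigma_1=v$ and $\sigma_2=v'$. Applying Theorem~\ref{thm:selectors} to each fixed coloring, with $1/s$ in place of $\varepsilon$, proves (\ref{eq:bad}).

\paragraph{Choosing the survivors.}
Let $V'$ be the set of vertices in $S$ with no neighbor in $S$. Then
\[
\E|V'|\ge n_0p(1-4\Delta p)=n_0p/2.
\]
Define a graph $G'$ on $V'$ by joining two vertices if they are not far, or if both lie in $L_z$ for some bad $z$. Each vertex of $G_0$ has at most $(4\Delta)^2$ other vertices within distance two. By (\ref{eq:bad}), the number $e'$ of edges of $G'$ therefore satisfies
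\[
\E[e']\le\mu\coloneqq8\Delta^2n_0p^2+s^2C_1Wp^{2-1/s}.
\]
By linearity of expectation, we can fix distinct heights $\bh$ for which
\[
|V'|-\frac{n_0p}{4\mu}\,e'\ge\frac{n_0p}{4}.
\]
In particular, $V'$ is non-empty. Using (\ref{eq:n0}) and $\Delta\le\delta$, we obtain
\begin{align*}
\frac{W}{|V'|}&\le\frac{4W}{n_0p}\le256\,\delta^{1+1/s}\Delta,\\
\frac{e'}{|V'|}&\le\frac{4\mu}{n_0p}\le4\Delta+32s^2C_1\delta^{1+1/s}p^{1-1/s}\le C_2\,\delta^{2/s}\max\{\Delta,\delta/\Delta\}.
\end{align*}
Choose $\delta_0$ so that $\delta_0^{1/s}\ge\max\{256,C_2\}$. Since $3/s\le\varepsilon$, it follows that
\begin{equation}\label{eq:type}
W\le\delta^{1+\varepsilon}\Delta\,|V'|\qquad\text{and}\qquad e'\le\delta^\varepsilon\max\{\Delta,\delta/\Delta\}\,|V'|.
\end{equation}

\paragraph{Collapsing the first layer.}
The lowest element of a live neuron's support $U_e$ is never in $V'$. Otherwise, $U_e$ would be a clique of size at least $2$ inside $S$, and that element would have a neighbor in $S$.

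List $V\setminus V'$ from the bottom up as $u_1,u_2,\ldots$. For $\eta>0$, define $\bx^*$ by $x^*_{u_i}=\theta-\eta^i$ for all $i$, and $x^*_v=\theta$ for all $v\in V'$. The limit form of a live neuron vanishes at $\theta\bone$, so if its coefficients are $w_v$, then its value at $\bx^*$ is $-\sum_iw_{u_i}\eta^i$. Take $\eta$ small enough that $\bx^*\in\Omega$ and that, for every live neuron $e$, the first non-zero term dominates this sum. The value is then positive if $b_e(\bh)=1$, and negative if $b_e(\bh)=0$.

Choose an open box $Q'\times Q''\subseteq\Omega$ around $\bx^*$, with $Q'\subseteq\reals^{V'}$ and $Q''\subseteq\reals^{V\setminus V'}$. Choose it so small that these signs are constant on its closure, and that every coordinate in $V'$ exceeds every other coordinate on it. For large $m$, the first layer is affine on this box, and the pre-activation of each second-layer neuron is its function $A_m\bb(\bh)$.

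Fix $\by\in Q''$ with the following two properties, each of which holds for almost every $\by$.
\begin{itemize}
\item $\Ncal_m(\cdot,\by)$ converges almost everywhere on $Q'$ to the maximum of the inputs in $V'$. This follows from Fubini's theorem.
\item For every $z$ with $L_z\not\subseteq V'$, the affine function $\hat z(\cdot,\by)$ has a non-zero constant term. This holds because that term is a non-zero affine function of $\by$.
\end{itemize}
Substitute $\by$ into $\Ncal_m$, and replace each first-layer neuron by the affine function it computes on the box. Absorbing these functions into the later neurons gives a depth-$(k-1)$ network $\Ncal'_m$, which agrees with $\Ncal_m(\cdot,\by)$ on $Q'$. Note that $Q'$ meets the diagonal of $\reals^{V'}$.

The first-layer neurons of $\Ncal'_m$ are the former second-layer neurons $z$. If $\hat z=0$, then the new pre-activations are zero. Otherwise, $\hat z(\cdot,\by)\ne0$. Since substituting $\by$ is a linear map on coefficient vectors, the new pre-activations then have a limit form that is a positive multiple of $\hat z(\cdot,\by)$. Hence $\Ncal'_m$ is an approximator on $V'$.

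By the choice of $\by$, the neuron $z$ can be live only if $L_z\subseteq V'$, and its support is then $L_z$. If in addition $|L_z|\le s$, then either $z$ is bad or $L_z$ contains no far pair. In both cases, $L_z$ is a clique of $G'$. Together with (\ref{eq:type}), this shows that $\Ncal'_m$ has the required type. \qed

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ and $\delta_0$ be given by Proposition~\ref{prop:collapse} for $\varepsilon/2$. Set $C\coloneqq\max\{s^2,\delta_0\}$ and $D\coloneqq CW/d\ge\delta_0$.

Take depth-$k$ networks of width at most $W$ whose $L_2$ error tends to zero, and pad each hidden layer to $W$ neurons. Along a subsequence, they converge almost everywhere on $(0,1)^d$, and all first-layer pre-activations have limit forms. Placing a clique on each live neuron's support of size at most $s$ uses at most $s^2W\le Dd$ edges. We thus have an approximator of type $(D,D)$.

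Define $(a_0,b_0)=(1,1)$ and
\[
(a_{t+1},b_{t+1})=\left(\max\{a_t,b_t-a_t\},\ a_t+b_t\right).
\]
By induction, for all $j\ge1$,
\[
(a_{2j-1},b_{2j-1})=(2^{j-1},2^j)\qquad\text{and}\qquad(a_{2j},b_{2j})=(2^{j-1},3\cdot2^{j-1}).
\]
In particular, $b_{k-2}=\gamma_k$, and $a_t\le b_t\le2a_{t+1}$ for all $t$.

Let $D_t\coloneqq D^{(1+\varepsilon)^t}$. We claim that for each $0\le t\le k-2$ there is a depth-$(k-t)$ approximator of type $(D_t^{a_t},D_t^{b_t})$. We have shown this for $t=0$. If it holds for some $t<k-2$, then Proposition~\ref{prop:collapse} gives an approximator with one layer fewer, of type
\[
\left(D_t^{\,a_{t+1}+\varepsilon b_t/2},\ D_t^{\,b_{t+1}+\varepsilon b_t/2}\right).
\]
Since $b_t/2\le a_{t+1}\le b_{t+1}$, these parameters are at most $D_{t+1}^{a_{t+1}}$ and $D_{t+1}^{b_{t+1}}$, respectively. This proves the claim.

Write $\Gamma\coloneqq(1+\varepsilon)^k\gamma_k\ge2$. Taking $t=k-2$, we get a depth-$2$ approximator on at least $W/D^\Gamma$ inputs. By Lemma~\ref{lem:base}, we must have $W\le2(CW/d)^\Gamma$. Rearranging gives
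\[
\frac Wd\ge\left(\frac{d}{2C^\Gamma}\right)^{\frac1{\Gamma-1}}\ge\frac1{2C^2}\,d^{\frac1{\Gamma-1}},
\]
which is the theorem with $c=1/(2C^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:odd}]
Apply Theorem~\ref{thm:main} with $k=2j+1$ and $W=\max\{w_k(d),d\}$. For fixed $\varepsilon$ and large $d$, the bound exceeds $d$, so it is a lower bound on $w_k(d)$. Letting $\varepsilon$ tend to zero gives
\[
\liminf_{d\to\infty}\frac{\log w_k(d)}{\log d}\ge1+\frac1{2^j-1}.
\]
Theorem~\ref{thm:srv} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The upper bound is Theorem~\ref{thm:srv}. Suppose that depth $k$ and width $Cd$ suffice, where $d\ge3$. Then $k\ge3$ by Lemma~\ref{lem:base}, and Theorem~\ref{thm:main} gives $(1+\varepsilon)^k\gamma_k\ge\log_2d/\log_2(C/c)$. Since $\gamma_k\le2^{k/2}$, we get
\[
k\left(\tfrac12+\log_2(1+\varepsilon)\right)\ge\log_2\log_2d-\Ocal(1),
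\]
where the last term depends only on $C$ and $\varepsilon$. As $\varepsilon>0$ is arbitrary, $k\ge(2-o(1))\log_2\log_2d$.
\end{proof}

Lastly, the proof of Theorem~\ref{thm:main} uses only almost-everywhere convergence near one point of the diagonal. It therefore applies to every distribution with a positive density near such a point, including the Gaussian. It also applies to the $r$th largest of $d$ inputs. If $r\le\lceil d/2\rceil$, fix $r-1$ inputs at typical values in $(\frac12,1)$ and let the others range over $(0,\frac12)$. By Fubini's theorem, this gives an approximator on at least $d/2$ inputs, so the theorem holds with $c/4$ in place of $c$. The case $r>\lceil d/2\rceil$ follows by applying $x\mapsto1-x$ to the inputs and the output.

\end{document}
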